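# When Does a Stable R&D Network Exist? Two Productivity Types versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a pairwise stable network exists in the R&D alliance model of Goyal and Moraga-González (2001), as extended to heterogeneous productivities by Heydari, Kanik and Montoya-Blandón (2025). We consider $n\ge4$ firms and maintain the latter paper's lower bound on R&D costs. With two productivity types, a stable network exists for every productivity gap and every type distribution, and we construct one. With three types, existence can fail: we give a counterexample for every $n$ and every R&D cost coefficient of at least $150(n+1)$. With four types, it can fail at every admissible cost level. The cause is a firm of intermediate productivity, whose research attracts stronger partners but also leads it to reject weaker ones. When the number of types is unrestricted, deciding whether a stable network exists is NP-complete, although each firm is described by a single number.

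## 1 Introduction

Firms that compete in product markets often share their research. A policy that changes their R&D capabilities may also change their alliances, so evaluating it requires a prediction of the network. Since Goyal and Moraga-González (2001), the usual prediction has been pairwise stability in the sense of Jackson and Wolinsky (1996). With identical firms this prediction is always available, because the complete network is stable.

Heydari, Kanik and Montoya-Blandón (2025), henceforth HKM, let R&D productivity differ across firms and prove that a large productivity gap destabilizes the complete network. They then simulate economies with two productivity types, find other stable networks, and show that higher productivity can lower welfare. In this paper, we ask a prior question: once the complete network fails, must any network be stable?

We make three contributions, each for $n\ge4$ firms and under HKM's lower bound on R&D costs. First, a stable network always exists with two types. In the network we construct, some high-productivity firms withdraw from all low-productivity firms, and every other link is present. HKM observe networks of this form in simulations with four and six firms. We prove that at least one of them is stable at every parameter value.

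Second, the restriction to two types is substantive. If R&D is sufficiently costly, there is a three-type economy of every size with no stable network. With four types, such an economy exists at every admissible cost level. The mechanism works through endogenous effort. A firm with few partners does more research, which attracts a stronger firm. That alliance lowers its effort, so it has less to protect and accepts a weaker firm. Its effort falls again, and the stronger firm leaves. Its effort then recovers, and it drops the weaker firm.

Third, with an unrestricted number of types, deciding existence is NP-complete. Both Goyal and Moraga-González (2001) and HKM point to the difficulty of characterizing stable networks. Under heterogeneity, our result makes this difficulty precise: unless P = NP, no condition on productivities that can be checked in polynomial time is both necessary and sufficient for existence.

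Earlier work on heterogeneous R&D networks studies other sources of asymmetry. Zirulia (2012) considers partner-specific spillovers, Billand et al. (2019) connection-specific benefits, and Boscaini (2018) three firms with different initial costs. In general network games, Jackson and Watts (2001, 2002) study cycles and non-existence, and Hellmann (2013) obtains existence from convexity and strategic complementarity. Sadler and Golub (2021) study games in which links are evaluated at fixed actions, whereas firms here anticipate the response of effort. Hardness of existence is known in the models of Kleinberg and Ligett (2010) and Anshelevich and Hoefer (2010), where an instance can be encoded in pair-specific payoffs. That device is unavailable here, since every link is feasible and free and there are no pair-specific parameters.

Section 2 presents the model, a linking rule and a numerical example. Section 3 states the existence results, and Section 4 concludes. All proofs are in the Appendix.

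## 2 Model

Firms $1,\dots,n$ play the three-stage game of HKM.

1. **Network Formation.** Firms form costless bilateral links, recorded in an adjacency matrix $\mathbf G$. Firm $i$ has degree $d_i$.
2. **R&D Investment.** Firm $i$ chooses a cost reduction $x_i$ and pays $\phi_ix_i^2$. Its marginal cost of production is $\bar c-x_i-\sum_jG_{ij}x_j$.
3. **Product Market Competition.** Firms choose quantities $q_i$ and sell at the price $\alpha-\sum_iq_i$.

Let $\phi=\min_i\phi_i$. The *productivity* of firm $i$ is $\theta_i=\sqrt{\phi/\phi_i}$, and firms with equal productivity are of the same *type*. Profits are proportional to $(\alpha-\bar c)^2$, so we set $\alpha-\bar c=1$. We call $\phi$ *admissible* if it meets HKM's bound,
$$\phi\ge\underline\phi:=\frac{n[2(n-1)^2+n]}{(n+1)^2}.$$
We assume admissibility throughout, and $n\ge4$ except in Section 2.2. As in HKM, the payoffs from a network are those of the interior solution of the last two stages.

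### 2.1 Equilibrium Characterization

#### 2.1.1 Market Competition and R&D Efforts

Define
$$N=n+1,\qquad m_i=n-d_i,\qquad s_i=\frac1{N\phi_i},\qquad s=\max_is_i,\qquad \kappa_i=N-s_im_i^2 .$$
Admissibility gives $s\le N/(2n^3-3n^2+2n)$. Since $(n-4)(9n-5)\ge0$, it follows that
$$sn^2\le\tfrac{10}{11},\qquad\text{and hence}\qquad s\le\tfrac5{88},\quad sN^2\le\tfrac{125}{88}.\tag{1}$$

Let $\mathbf H$ be the adjacency matrix of the *missing* links, and let $\mathbf W=\operatorname{diag}(s_im_i)$. The first-order conditions, equations (5) and (11) of HKM, read
$$x_i=s_im_iq_i,\qquad q_i=\frac{1+\sum_km_kx_k}{N}-(\mathbf{Hx})_i .$$
The row sums of $\mathbf{HW}$ are at most $sn(n-1)<1$. The system $\mathbf y=\mathbf 1-\mathbf{HWy}$ therefore has a unique solution, which lies in $(0,1]^n$, and $\mathbf q$ must be proportional to it. Substitution gives
$$q_i=\frac{y_i}{\Lambda},\qquad \pi_i=\frac{\kappa_iq_i^2}{N},\qquad\text{where}\quad \mathbf z=\mathbf{Wy},\quad \Lambda=N-\sum_km_kz_k>0.\tag{2}$$
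Up to scale, efforts thus solve a linear game of strategic substitutes, of the kind studied by Bramoullé, Kranton and D'Amours (2014), played on the missing links.

#### 2.1.2 R&D Network Formation

Let $\Delta^{ij}\pi_i=\pi_i(\mathbf G_{+ij})-\pi_i(\mathbf G_{-ij})$ be the value of link $ij$ to firm $i$. When a link $ij$ is under consideration, a hat marks quantities evaluated in $\mathbf G_{-ij}$.

**Definition 1 (Pairwise stability).** A network is *stable* if every existing link has nonnegative value to both firms, and every missing link has negative value to at least one of them.

This is HKM's formulation. All our results also hold if a missing link may have value zero to both firms.

**Proposition 1 (Linking rule under costly R&D).** *Let $\phi\ge100N$ and define*
$$\Gamma_{ij}=\frac{\theta_j^2}{\theta_i^2}\cdot\frac{(n-1)\hat m_j+1}{\hat m_i-\frac12}.$$
*In any network, if $|\ln\Gamma_{ij}|>20N/\phi$, then $\Delta^{ij}\pi_i$ has the sign of $\ln\Gamma_{ij}$.*

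Having fewer partners makes a firm more attractive, through the numerator, and more selective, through the denominator. Since $2\le\hat m_i,\hat m_j\le n$, we also have
$$\Gamma_{ij}\ge2\theta_j^2/\theta_i^2.\tag{3}$$
In this cost range, a firm therefore always gains from a partner at least as productive as itself.

### 2.2 Numerical preview: A cycle among three firms

Take three firms with $(\phi_1,\phi_2,\phi_3)=(4,9,30)$, so that $\boldsymbol\theta\approx(1,0.67,0.37)$ and $\phi>\underline\phi=33/16$. Formula (2) still applies. Table 1 reports the resulting profits.

**Table 1: Profits, multiplied by 1000**

| Links | $\pi_1$ | $\pi_2$ | $\pi_3$ | Profitable deviation | $\pi_1$ if link 13 is added |
|---|---|---|---|---|---|
| none | 68.88 | 59.03 | 54.62 | 1 and 2 link | 65.11 |
| 12 | 69.99 | 72.58 | 51.75 | 2 and 3 link | 68.29 |
| 12, 23 | 66.61 | 72.67 | 55.79 | 1 drops 2 | 64.67 |
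| 23 | 67.66 | 58.70 | 59.88 | 2 drops 3 | 63.44 |

The last column shows that firm 1 always drops firm 3. The four remaining networks form a cycle, so none of the eight is stable. Firm 1 wants link 12 exactly when link 23 is absent, while firm 2 wants link 23 exactly when link 12 is present.

## 3 Existence of stable networks

### 3.1 Two Productivity Types

Suppose that $n_H\ge1$ *high* firms have productivity $1$ and that $\ell=n-n_H\ge1$ *low* firms have productivity $\theta\in(0,1)$. For $0\le k\le n_H$, let $\mathbf G^k$ be the network in which $k$ high firms have no links to low firms and all other links are present. Thus $\mathbf G^0$ is complete, and $\mathbf G^{n_H}$ is HKM's positive assortative network. Following HKM, we call the other $n_H-k$ high firms *H-connected*.

**Proposition 2 (Existence with two types).** *Let $n\ge4$, let $\phi$ be admissible, and let $n_H$ and $\theta$ be arbitrary. Let $k^*$ be the smallest $k$ such that no H-connected firm in $\mathbf G^k$ strictly gains from severing one link to a low firm. Then $\mathbf G^{k^*}$ is stable.*

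The condition holds vacuously at $k=n_H$, so $k^*$ is well defined and can be found with at most $n_H$ profit comparisons. The proof works with exact profits and does not use Proposition 1. Its main step is that exclusion reinforces itself: an H-connected firm that gains from dropping one low partner also gains from dropping each subsequent one. Having dropped them all, it does not want any single one back.

The intermediate networks are needed. If $\ell=1$ and $\frac{3}{2(n^2-n+1)}<\theta^2<\frac{3}{2(2n-1)}$, Proposition 1 shows that neither the complete nor the positive assortative network is stable for large $\phi$.

### 3.2 Three or More Productivity Types

**Proposition 3 (Non-existence).** *Let $n\ge4$.*

*(i) If $\phi\ge150(n+1)$, there is no stable network in the three-type economy that has $n-2$ firms of productivity $1$ and two firms $a,b$ with*
$$\theta_a^2=\frac5{5n-3},\qquad\theta_b^2=\frac{2\theta_a^2}{n^2-n+1}.$$

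*(ii) For every admissible $\phi$, there is a four-type economy with no stable network.*

*In both cases, non-existence persists under all sufficiently small perturbations of $(\phi_1,\dots,\phi_n)$.*

In part (i), the leading firms join or leave firm $a$ until it has exactly one non-partner. If that non-partner is $b$, then $a$ wants to link with $b$. If it is a leading firm, then $a$ wants to drop $b$. Every network therefore admits a strictly profitable deviation, and alliances that adjust one link at a time never stop changing.

### 3.3 Arbitrary Productivities

**Proposition 4 (Complexity of existence).** *Given $n$ and integer cost coefficients $\phi_1,\dots,\phi_n\ge\underline\phi$, deciding whether a stable network exists is NP-complete. It remains so when $n^3\le\phi_i\le2n^8$ for all $i$.*

The proof places three tiers of firms below a large group of frontier firms. The top and bottom tiers destabilize a middle firm unless it occupies one of a prescribed list of positions. Each position in turn requires a prescribed rank among the middle firms. Meeting all these requirements at once is as hard as satisfying a Boolean formula.

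## 4 Conclusion

For four or more firms and admissible R&D costs, the two-type model always has a stable network. Welfare comparisons across stable networks, such as those behind HKM's productivity puzzle, can therefore be made at every parameter value of that model. This guarantee does not extend to richer heterogeneity. A change in the productivity of a single firm can turn an economy with a stable network into one with none.

Three questions remain open. We do not know whether three types suffice for non-existence at every admissible cost level. Our examples for large $n$ use large productivity gaps, and we have not determined the smallest gap that permits non-existence. Finally, the hardness proof uses a growing number of types, so it leaves open the complexity for a fixed number of three or more.

## References

Anshelevich, E. and M. Hoefer (2010). Contribution games in social networks. arXiv:1004.1854.

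Billand, P., C. Bravard, J. Durieu, and S. Sarangi (2019). Firm heterogeneity and the pattern of R&D collaborations. *Economic Inquiry* 57.

Boscaini, M. (2018). *Strategic R&D networks and competition policy implications: Case of three ex-ante different firms.* Master's thesis, Université catholique de Louvain.

Bramoullé, Y., R. Kranton, and M. D'Amours (2014). Strategic interaction and networks. *American Economic Review* 104.

Goyal, S. and J. L. Moraga-González (2001). R&D networks. *RAND Journal of Economics* 32.

Hellmann, T. (2013). On the existence and uniqueness of pairwise stable networks. *International Journal of Game Theory* 42.

Heydari, M. S., Z. Kanik, and S. Montoya-Blandón (2025). The R&D productivity puzzle: Innovation networks with heterogeneous firms. arXiv:2512.23337.

Jackson, M. O. and A. Watts (2001). The existence of pairwise stable networks. *Seoul Journal of Economics* 14.

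Jackson, M. O. and A. Watts (2002). The evolution of social and economic networks. *Journal of Economic Theory* 106.

Jackson, M. O. and A. Wolinsky (1996). A strategic model of social and economic networks. *Journal of Economic Theory* 71.

Kleinberg, J. and K. Ligett (2010). Information-sharing and privacy in social networks. arXiv:1003.0469.

Sadler, E. and B. Golub (2021). Games on endogenous networks. arXiv:2102.01587.

Zirulia, L. (2012). The role of spillovers in R&D network formation. *Economics of Innovation and New Technology* 21.

## A Proofs

The four propositions are proved first. They rely on Lemmas 1–5, which follow them and do not use the propositions.

### Proof of Proposition 1

Let $\varepsilon=N/\phi=sN^2\le1/100$. Assume that $\mathbf G$ contains $ij$, and use the notation of Lemma 1. For $k\in\{i,j\}$, each of $y_k$, $\hat y_k$, $\Lambda/N$, $\kappa_k/N$, $\hat\kappa_k/N$ and $\mu_k/m_k$ lies in $[1-\varepsilon,1]$, and $b_k/s_k\in[1-2\varepsilon,1]$.

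All entries of $\mathbf K$ are at most $1/(1-\varepsilon)$ in absolute value. Since $\mathbf K=\mathbf H-\mathbf{HWK}$ and $H_{ii}=H_{ij}=0$,
$$|K_{ii}|,\ |K_{ij}|\le\frac{m_isn}{1-\varepsilon}\le\frac{2\varepsilon m_i}N .$$
Write $\pm x$ for a number of absolute value at most $x$. Then
$$Nq_i(\hat z_k+\mu_kb_k)=s_k(2\hat m_k-1)(1\pm4\varepsilon),\qquad k\in\{i,j\}.$$
Multiplying (5) by $N$ and collecting the terms in $s_i$ and in $s_j$ gives
$$NL=s_i(\hat m_i-\tfrac12)\big[\pm2\varepsilon+(1\pm2\varepsilon)-2(1\pm4\varepsilon)\big]+s_j\big[N\hat m_j(1\pm\varepsilon)\pm2\varepsilon N-(2\hat m_j-1)(1\pm4\varepsilon)\big].$$
As $\hat m_j\ge2$ and $n\ge4$, the error in the second bracket is at most $\varepsilon(2N+8)\hat m_j\le6\varepsilon(n-1)\hat m_j$. Hence
$$NL=s_j[(n-1)\hat m_j+1](1\pm6\varepsilon)-s_i(\hat m_i-\tfrac12)(1\pm12\varepsilon).$$
For $\varepsilon\le1/100$, both $\ln\frac{1+12\varepsilon}{1-6\varepsilon}$ and $\ln\frac{1+6\varepsilon}{1-12\varepsilon}$ are less than $20\varepsilon$. The claim follows. ∎

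### Proof of Proposition 2

By Lemma 3 and the definition of $k^*$, no firm gains from severing a link of $\mathbf G^{k^*}$. If $k^*=0$, there are no missing links. Otherwise, by minimality and symmetry, an H-connected firm $i$ in $\mathbf G^{k^*-1}$ strictly gains from severing any one link to a low firm. By Lemma 4, it also strictly gains from severing the last such link, which produces $\mathbf G^{k^*}$. By symmetry, every missing link of $\mathbf G^{k^*}$ has negative value to its high firm. ∎

### Proof of Proposition 3

*Part (i).* Call the $n-2$ identical firms *leaders*. We have $20N/\phi\le2/15<\ln(8/7)$, so Proposition 1 applies whenever $\Gamma_{ij}\ge8/7$ or $\Gamma_{ij}\le7/8$.

By (3), every firm gains from a link to a weakly more productive firm. For a leader $i$, $\Gamma_{ib}\le\frac43\theta_a^2\le\frac{20}{51}$ in every network. In a stable network, the leaders are therefore linked to one another, and none is linked to $b$.

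In any such network, for a leader $i$,
$$\Gamma_{ia}=\frac{2[(n-1)\hat m_a+1]}{5n-3},\qquad\Gamma_{ab}=\frac2{\hat m_a-\frac12}.$$
If $\hat m_a=2$, then $\Gamma_{ia}\le14/17$ and $\Gamma_{ab}=4/3$. If $\hat m_a\ge3$, then $\Gamma_{ia}\ge20/17$ and $\Gamma_{ab}\le4/5$. With $m^*=2$, we obtain:

- **(P1)** A leader gains from its link to $a$ if $\hat m_a>m^*$, and loses otherwise.
- **(P2)** Firm $a$ gains from its link to $b$ if $\hat m_a\le m^*$, and loses otherwise.

When $a$ is linked to $b$ and to all leaders, $m_a=m^*-1$. There are four cases.

1. If $m_a=m^*-1$, a leader drops $a$.
2. If $m_a>m^*$, some leader is not linked to $a$, and both gain from linking.
3. If $m_a=m^*$ and $ab$ is missing, both $a$ and $b$ gain from linking.
4. If $m_a=m^*$ and $ab$ is present, then $\hat m_a=m^*+1$ and $a$ drops $b$.

Hence no network is stable.

*Part (ii).* Take one firm, labeled $0$, with $s_0=s$. The others are $n-3$ leaders and two firms $a,b$. They have $s_i=t\bar s_i$, where the $\bar s_i$ are fixed below and $t>0$ is small. At $t=0$, (2) gives $\pi_0=1/[N(N-sm_0^2)]$, which strictly increases in $m_0$. For small $t$, firm $0$ is therefore isolated in any stable network.

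Consider a network in which $0$ is isolated, and a link $ij$ between two other firms. Put $\delta=sn/(N-sn^2)$, so that $\delta\le1/18$ by (1). As $t\to0$, for $k\in\{i,j\}$,
$$y_k,\hat y_k\to1-sn,\qquad K_{ii},K_{ij}\to-sn,\qquad\mu_k\to m_k-sn^2,\qquad q_i\to\frac{1-\delta}N .$$
Substituting in (5), $L/[t(1-sn)]$ converges to $\bar s_jv(\hat m_j)-\bar s_iu(\hat m_i)$, where
$$v(m)=m-\delta-(1-\delta)\frac{2m-1}N,\qquad u(m)=\delta+\Big(\frac12-\delta\Big)\frac{2m-1}N .$$
Both functions strictly increase, and $0<u<1<v$ on $[2,n]$. Moreover, $v(7/2)>2$ and $u(7/2)\le\frac65u(3)$. Choose $\bar s_i=1$ for the leaders, and
$$\bar s_a=\frac{u(4)}{v(7/2)}<\frac12,\qquad\bar s_b=\bar s_a\frac{u(7/2)}{v(n)}<\bar s_a .$$

For small $t$, each of these firms gains from linking to a weakly more productive one among them, since $u<1<v$. Leaders reject $b$, since they have $\hat m_i\ge3$ and $\bar s_bv(n)<u(3)$. So the leaders again form a clique with no links to $b$.

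A leader considering its link to $a$ then has $\hat m_i=4$, and $\hat m_b=n$ for the link $ab$. Thus (P1) and (P2) hold with $m^*=3$, and the four cases above apply.

In both parts, each of the finitely many networks admits a strictly profitable deviation. Profits are continuous in the cost coefficients, which proves the final claim. ∎

### Proof of Proposition 4

By (2), stability of a given network can be checked by solving $O(n^2)$ rational linear systems. The problem is therefore in NP.

For hardness, we use the following *tier problem*. A finite set $V$ is divided into top, middle and bottom tiers, and each node $v$ has an integer *offset* $\sigma_v$, written in unary. Links may join only nodes in adjacent tiers. The *score* $p_v$ is $\sigma_v$ plus the number of links of $v$. A set of links is *consistent* if, whenever $u$ lies one tier above $w$,
$$uw\text{ is a link}\iff p_u\ge p_w.\tag{4}$$
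By Lemma 5, deciding whether a consistent set exists is NP-hard.

Given an instance, let $Z=\max\{2,|V|,\max_v|\sigma_v|\}$ and $n=200Z^2$. Create $n-|V|$ frontier firms with coefficient $\phi=n^3$. Number the tiers $\tau=0,1,2$ from the top, and let $n_\tau$ be their sizes. A node $v$ in tier $\tau$ becomes a firm with
$$\phi_v=n^3(n-1)^{\tau+2}a_v,\qquad a_v=n+1-n_\tau+\sigma_v .$$
Then $|a_v-n|\le2Z\le n/100$ and $\phi_v\le2n^8$. Proposition 1 applies, with $20N/\phi<1/(4n)$.

In every network, (3) shows that links within the frontier or within a tier benefit both firms. A link between adjacent tiers benefits the lower firm. If $i$ is a frontier firm and $j\in V$, or if $i$ is top and $j$ is bottom, then
$$\Gamma_{ij}\le\frac{1.03}{(n-1)^2}\cdot\frac{n^2}{3/2}<\frac34,$$
so $i$ rejects $j$. We may thus restrict attention to networks in which the frontier is an isolated clique, each tier is a clique, and there are no top–bottom links. In these networks, only pairs in adjacent tiers can violate stability.

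Let $u$ lie one tier above $w$, and compute scores from the links between tiers. For $v\in\{u,w\}$ we have $\hat m_v=a_v-\hat p_v$, so
$$\Gamma_{uw}=\frac{1-(\hat p_w-\frac1{n-1})/a_w}{1-(\hat p_u+\frac12)/a_u}.$$
For $|x|\le3Z$ and $|a-n|\le2Z$,
$$\Big|\ln\Big(1-\frac xa\Big)+\frac xn\Big|\le\frac{x^2}{a^2}+\frac{|x|\,|a-n|}{an}\le\frac{16Z^2}{n^2}=\frac{0.08}n .$$
The link $uw$ adds one to both scores, so $\hat p_u-\hat p_w=p_u-p_w$. Therefore
$$\big|n\ln\Gamma_{uw}-(p_u-p_w+\tfrac12)\big|\le0.16+\tfrac1{n-1}<\tfrac14 .$$
Scores are integers, so $|\ln\Gamma_{uw}|>1/(4n)$. Firm $u$ strictly gains from the link if $p_u\ge p_w$, and strictly loses otherwise. Stable networks thus correspond exactly to consistent sets of links. ∎

### Lemmas

**Lemma 1 (Value of a link).** *Let $\mathbf G$ contain $ij$. Define $\boldsymbol\mu=(\mathbf I+\mathbf{HW})^{-1}\mathbf m$, $\mathbf K=(\mathbf I+\mathbf{HW})^{-1}\mathbf H$, $b_i=s_i(\hat y_i-m_i\hat z_j)$ and $b_j=s_j(\hat y_j-m_j\hat z_i)$. Then $\Delta^{ij}\pi_i$ has the sign of*
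$$L=\hat z_j+K_{ii}b_i+K_{ij}b_j+\frac{s_i(2m_i+1)\hat y_i}{\kappa_i+\sqrt{\kappa_i\hat\kappa_i}}-q_i(\hat z_i+\hat z_j+\mu_ib_i+\mu_jb_j).\tag{5}$$
*Moreover, $(1-sn^2)\mathbf m\le\boldsymbol\mu\le\mathbf m$, and*
$$L\ge K_{ii}b_i+K_{ij}b_j+s_j\hat y_j\big[m_j+1-(2m_j+1)q_i\big]-s_i\hat y_i(2m_i+1)\Big(q_i-\frac1{2N}\Big).\tag{6}$$

*Proof.* By (2), $\Delta^{ij}\pi_i$ has the sign of
$$q_i\hat\Lambda-\hat y_i\sqrt{\hat\kappa_i/\kappa_i}=(y_i-\hat y_i)+\hat y_i\big(1-\sqrt{\hat\kappa_i/\kappa_i}\big)-q_i(\Lambda-\hat\Lambda).$$
Let $\boldsymbol\zeta=\hat{\mathbf z}-\mathbf z$, and let $\mathbf e_k$ denote the unit vectors. The definitions give
$$\mathbf y-\hat{\mathbf y}=\mathbf H\boldsymbol\zeta+\hat z_j\mathbf e_i+\hat z_i\mathbf e_j,\qquad\boldsymbol\zeta=\mathbf W(\hat{\mathbf y}-\mathbf y)+s_i\hat y_i\mathbf e_i+s_j\hat y_j\mathbf e_j .$$
Hence $(\mathbf I+\mathbf{WH})\boldsymbol\zeta=\mathbf b:=b_i\mathbf e_i+b_j\mathbf e_j$. It follows that $\mathbf H\boldsymbol\zeta=\mathbf{Kb}$ and that
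$$\Lambda-\hat\Lambda=\hat z_i+\hat z_j+\mathbf m^\top\boldsymbol\zeta=\hat z_i+\hat z_j+\boldsymbol\mu^\top\mathbf b.$$
Together with $\kappa_i-\hat\kappa_i=s_i(2m_i+1)$, this proves (5).

Since $\mathbf{HWm}\le sn^2\mathbf m$, the contraction $\mathbf v\mapsto\mathbf m-\mathbf{HWv}$ maps $[\mathbf 0,\mathbf m]$ into $[(1-sn^2)\mathbf m,\mathbf m]$. Its fixed point is $\boldsymbol\mu$. Finally, (6) follows from $\mu_kb_k\le m_ks_k\hat y_k$ and $\kappa_i,\hat\kappa_i\le N$. ∎

For the next two lemmas, divide the firms of $\mathbf G^k$ into three groups. Group $A$ contains the $k$ high firms with no low partners, $B$ the $\ell$ low firms, and $C$ the $\nu=n-k-\ell$ H-connected firms. Put
$$r=\theta^2s,\qquad\omega_A=sk(\ell+1),\qquad\omega_B=r\ell(k+1).$$
By (1), $\omega_A,\omega_B\le sN^2/4\le125/352$. If $C\ne\emptyset$, both are at most $sn^2/4\le5/22$.

**Lemma 2 (Output bounds).** *In $\mathbf G^k$, every firm has $q_i\le22/(17N)$. If $C\neq\emptyset$, firms in $A\cup B$ have $q_i\le8/(7N)$.*

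*Proof.* The values of $\mathbf y$ on the three groups satisfy $y_A=1-\omega_By_B$, $y_B=1-\omega_Ay_A$ and $y_C=1$. Thus
$$\Lambda=N-\nu s-(\ell+1)\omega_Ay_A-(k+1)\omega_By_B=(N-\nu s-k-1)+y_A[k+1-(\ell+1)\omega_A].$$
The term $N-\nu s-k-1$ is nonnegative, and $y_A\le1$. Dividing by $y_A$, and arguing in the same way for $B$, gives
$$1/q_A\ge N-s[\nu+k(\ell+1)^2],\qquad1/q_B\ge N-s[\nu+\ell(k+1)^2].$$
If $\nu=0$, both square brackets are at most $4N^3/27$, and $\frac4{27}sN^2<\frac5{22}$. If $\nu\ge1$, both are at most
$$1+\frac{4n^3}{27}\le\frac{2n^3-3n^2+2n}8\le\frac N{8s}.$$
This proves the bounds for $A$ and $B$. For $C$ we have $k+\ell\le n-1$, so
$$\frac1{q_C}=\Lambda\ge N-s[n+k\ell(k+\ell+4)]\ge N-s\Big[n+\frac{(n-1)^2(n+3)}4\Big]\ge N-\frac{sn^2N}4\ge\frac{17N}{22}.\qquad∎$$

**Lemma 3 (Links that are kept).** *For every link $ij$ of $\mathbf G^k$, $\Delta^{ij}\pi_i>0$, except possibly when $i\in C$ and $j\in B$.*

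*Proof.* Solving $\mathbf K=\mathbf H-\mathbf{HWK}$ gives $K_{ii}=-\gamma_i$, where
$$\gamma_A=\frac{\omega_B}{1-\omega_A\omega_B},\qquad\gamma_B=\frac{\omega_A}{1-\omega_A\omega_B},\qquad\gamma_C=0 .$$
For a link $ij$, we have $K_{ij}=-\gamma_i$ if the firms are in the same group, and $K_{ij}=0$ otherwise. The bounds on $\omega_A,\omega_B$ give $\gamma_i<0.41$ in general, and $\gamma_i<0.24$ if $C\ne\emptyset$. Also, $\gamma_i=0$ if $m_i=1$. We apply (6), using $b_i\le s_i\hat y_i$, $b_j\le s_j\hat y_j$, and $q_i<1.3/N\le0.26$ from Lemma 2.

*Case 1: $i$ and $j$ are in the same group.* By symmetry $\hat y_i=\hat y_j$, so
$$\frac L{s_i\hat y_i}\ge m_i+1-2\gamma_i-(2m_i+1)\frac{2.1}N\ge0.58+0.16m_i-2\gamma_i .$$
This is positive both when $m_i=1$ and when $m_i\ge2$.

*Case 2: $i\in A\cup B$ and $j\in C$.* Here $\hat y_j=1-\hat z_i$ and $\hat y_i\le1-\hat z_j$. Hence $(1-2s)\hat y_j\ge(1-sn)\hat y_i$. By (1), both $2s$ and $s(n-2)$ are at most $5/44$, so $\hat y_j\ge\frac{34}{39}\hat y_i$. Using $2m_i+1\le2N-3$ and $q_i\le8/(7N)$,
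$$\frac L{s\hat y_i}\ge\frac{34}{39}\Big(2-\frac{24}{7N}\Big)-0.24-\frac9{14}\Big(2-\frac3N\Big).$$
The right side increases in $N$. At $N=5$ it equals $\frac{1564}{1365}-1.14>0$.

*Case 3: $i\in C$ and $j\in A$.* Here $m_i=1$, $m_j\ge2$ and $\hat y_j\ge1-\omega_B-2s>\frac12$. Thus
$$L/s\ge\tfrac12(3-5\cdot0.26)-\tfrac{2.4}N>0.\qquad∎$$

**Lemma 4 (Exclusion reinforces itself).** *Let $1\le k\le n_H$, and let $i$ be H-connected in $\mathbf G^{k-1}$. Let $\Pi(h)$ be its profit after it severs $h$ links to low firms. If $\Pi(1)>\Pi(0)$, then $\Pi(0)<\Pi(1)<\dots<\Pi(\ell)$.*

*Proof.* We may assume $\ell\ge2$. Put $\nu=n-k-\ell$ and
$$\omega=s(k-1)(\ell+1),\qquad u=rk,\qquad v=r(k+1),\qquad\kappa(h)=N-s(h+1)^2 .$$

*Step 1: A formula for profit.* Let $Uy_i$ and $Vy_i$ be the sums of $z_j$ over the low firms that $i$ has dropped and retained, respectively. Then $1/y_i=1+U$. Each of the $k-1$ high firms with no low partners in $\mathbf G^{k-1}$ has $y$-value $(1-V)y_i$. Set $\xi=1+U-\omega(1-V)$. A retained low firm has $y$-value $\xi y_i$, and a dropped one has $[\xi-s(h+1)]y_i$. Therefore
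$$U=hv[\xi-s(h+1)],\qquad V=(\ell-h)u\xi .$$
Solving for $\xi$ gives
$$\xi=\frac{1-\omega-svh(h+1)}{D(h)},\qquad D(h)=1-\ell v+g(\ell-h),\qquad g=v-\omega u\in(0,v].$$
Since $\ell v\le125/352$, we have $D>0$ on $[0,\ell]$. By (2), $R(h):=1/q_i$ equals
$$R=\kappa-\nu s-(\ell+1)\omega+EU-FV,$$
where $E=n-k-\nu s\ge\ell$ and $F=k-(\ell+1)\omega\in(0,k]$. These formulas define $R$ for all real $h\in[0,\ell]$. At integers, $\Pi=1/(Nf^2)$ with $f=R/\sqrt\kappa>0$.

*Step 2: The hypothesis forces $\ell v<1/6$.* From $f(1)<f(0)$ we get $R(1)<R(0)\big(1-\frac{3s}{2N}\big)$. Lemma 2 gives $R(0)\ge17N/22$. As $\kappa(1)-\kappa(0)=-3s$, we obtain
$$EU(1)+F[V(0)-V(1)]<3s-\tfrac{51}{44}s=\tfrac{81}{44}s .$$
We have $V(1)\le V(0)$, because $(\ell-h)/D$ and $\xi D$ are both positive and decreasing on $\{0,1\}$. Also $\xi(1)\ge1-\omega$ and $\omega+2s\le sk(\ell+1)\le125/352$, so $U(1)\ge\frac{227}{352}v$. Hence
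$$\ell v<\tfrac{81}{44}\cdot\tfrac5{88}\cdot\tfrac{352}{227}<\tfrac16 .$$

*Step 3: Concavity.* We claim that $\Psi_\lambda=D\,(R-\lambda\sqrt\kappa)$ is concave on $[0,\ell]$ whenever $0\le\lambda\le\sqrt N$. First,
$$D\,(EU-FV)=(1-\omega)[Ehv-F(\ell-h)u]-svh(h+1)P(h),$$
where $P(h)=E-(\ell-h)u(F+\omega E)$. The function $P$ is affine and increasing, and $P(0)\ge\ell[1-u(\ell+k)]\ge\ell(1-sn^2)>0$. So $h(h+1)P(h)$ is convex on $[0,\ell]$, and $D\,(EU-FV)$ is concave.

Second, with $\tau=\lambda/\sqrt\kappa$,
$$\big[D\,(\kappa-\lambda\sqrt\kappa)\big]''=-s\Big[D\Big(2-\frac{\tau N}\kappa\Big)-2g(h+1)(2-\tau)\Big].$$
By (1), $N/\kappa\le11/9$, so $\tau<10/9$. By Step 2, $D\ge5/6$ and $2g(h+1)\le3\ell v\le1/2$. The bracket on the right is therefore at least
$$\tfrac56\big(2-\tfrac{11}9\tau\big)-\tfrac12(2-\tau)=\tfrac23-\tfrac{14}{27}\tau>0 .$$
The remaining part of $\Psi_\lambda$ is affine, which proves the claim.

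*Step 4: Induction.* Since $R(0)=\Lambda(\mathbf G^{k-1})\le N-s=\kappa(0)$, we have $f(0)\le\sqrt N$. Suppose $f(0)>\dots>f(h)$ with $1\le h<\ell$, and take $\lambda=f(h)$. Then $\Psi_\lambda(h-1)>0=\Psi_\lambda(h)$. Concavity gives $\Psi_\lambda(h+1)<0$, that is, $f(h+1)<f(h)$. ∎

**Lemma 5 (Hardness of the tier problem).** *Deciding whether some set of links satisfies (4) is NP-hard.*

*Proof.* We pass through a *slot problem*. There are $M$ agents and an ordered list of slots $1,\dots,S$. Slot $t$ has an owner $o(t)$ and a rank $\rho(t)$, both in $\{1,\dots,M\}$. A solution is a sequence $t_1<\dots<t_M$ of slots with distinct owners and $\rho(t_k)=k$ for every $k$.

*Step 1: From 3-SAT to slots.* Take a formula with $c$ clauses of three literals each, and let $M=3c$. The agents are the $c$ clauses and $2c$ fillers. Number the literal occurrences $1,\dots,M$ so that those of each variable are consecutive, with the positive ones first.

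Process the variables in this order, making two increasing passes through each variable's occurrences. On each visit to occurrence $k$, append one slot of rank $k$ for every filler. If $k$ is negative and the pass is the first, or if $k$ is positive and the pass is the second, also append a slot of rank $k$ owned by the clause containing $k$.

In a solution, every clause owns a chosen slot and thereby selects one of its literals. A positive and a negative occurrence of the same variable cannot both be selected, since the positive one has the smaller rank but the later slot. The selected literals therefore extend to a satisfying assignment.

Conversely, given a satisfying assignment, use the second pass for true variables and the first pass for false ones. Let each clause take the slot of one true literal, and give the other $2c$ ranks to distinct fillers. This is a solution.

*Step 2: From slots to tiers.* Put $J=2M+2$, and define
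$$g_0=0,\qquad g_t=M(o(t)-1)+\rho(t)\quad(1\le t\le S),\qquad g_{S+1}=M^2+1 .$$
Create the following nodes.

- For each integer in $[0,(S+1)J]$ that is not a multiple of $J$, create a bottom node with that offset.
- For $0\le t\le S$, let $e_t=g_{t+1}-g_t-1$. With offset $tJ+M+1$, create $e_t$ top nodes if $e_t\ge0$, and $-e_t$ additional bottom nodes otherwise.
- For each agent $i$, create a middle node with offset $Mi-n_0$, where $n_0$ is the number of top nodes.

The number of nodes and the offsets are polynomially bounded. Call an integer *free* if it is not the offset of a bottom node. Every free integer is at distance more than $M$ from every top offset. For free $x$, let
$$g(x)=x-\#\{\text{bottom nodes with offset}<x\}+\#\{\text{top nodes with offset}<x\}.$$
By construction, $g(tJ)=g_t$ for $0\le t\le S+1$. Every other free integer has $g(x)<0$ or $g(x)>M^2$.

*Step 3: Consistency.* Given any set of links, order the middle scores as $p_{(1)}\le\dots\le p_{(M)}$, and set $x_k=p_{(k)}+k-M$. These integers strictly increase. Put $x_0=-\infty$ and $x_{M+1}=\infty$.

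A bottom node with offset $\sigma$ satisfies (4) exactly when, for some $k$, it is linked to the middle nodes of ranks $k+1,\dots,M$ and to no others, and $p_{(k)}<\sigma+M-k\le p_{(k+1)}$. These inequalities say that $x_k<\sigma<x_{k+1}$. This gives:

- **(a)** All middle–bottom pairs satisfy (4) if and only if every $x_k$ is free and the $k$-th middle node is linked to exactly the bottom nodes with offset below $x_k$.

A top node with offset $\sigma$ has a score in $[\sigma,\sigma+M]$, while $p_{(k)}\in[x_k,x_k+M-1]$. This gives:

- **(b)** If every $x_k$ is free, all top–middle pairs satisfy (4) if and only if the $k$-th middle node is linked to exactly the top nodes with offset above $x_k$.

Suppose the links are consistent, and let agent $i$ be the $k$-th middle node. By (a) and (b), its score is $Mi+x_k-g(x_k)$. By definition, its score is also $x_k+M-k$. Hence
$$g(x_k)=M(i-1)+k\in\{1,\dots,M^2\}.$$
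So $x_k=t_kJ$ for a slot $t_k$ with owner $i$ and rank $k$. These slots form a solution.

Conversely, given a solution, link agent $o(t_k)$ to the bottom nodes with offset below $t_kJ$ and to the top nodes with offset above $t_kJ$. Its score is $Mo(t_k)+t_kJ-g_{t_k}=t_kJ+M-k$, which strictly increases in $k$. Thus $x_k=t_kJ$ is free, and (a) and (b) show that the links are consistent. ∎
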